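\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hJ}{\widehat J}
\newcommand{\Id}{\mathsf{Id}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}

\title{Deep Networks from Logarithmically Many Jacobians:\\ Identification from Nearly Minimal Samples\\ with Dimension-Free Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that deep pyramidal networks with $\tanh$ or ReLU activations, $D$ inputs and a number of outputs proportional to $D$ can be identified from $\mathcal O(D\log D)$ nonadaptive samples. This count is optimal up to the logarithm. The samples need not come from the network. They may come from any black box whose mean-square distance from it, per output, is below a constant independent of $D$. For every fixed depth and accuracy the algorithm runs in polynomial time. It returns the depth together with approximations of the widths, of all weight matrices and of all hidden preactivations. Our assumptions are deterministic conditions on conditioning, incoherence and visibility of the neurons, and random networks satisfy them. In particular, any sufficiently accurate imitation of such a network, however large, can be compressed to nearly the original architecture and weights. The method estimates $\mathcal O(\log D)$ Jacobians and guesses the state of a single neuron at the points where they were taken. For the right guess, the signed average of the Jacobians is nearly of rank one and exposes the entangled weight of that neuron, whatever its layer.
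\end{abstract}

\section{Introduction}

A trained neural network is usually judged by its outputs, while questions about its interpretation or compression concern its weights. We study how to pass from the former to the latter for feedforward networks $f:\R^D\to\R^{m_{L+1}}$ given by
\begin{equation}\label{eq:net}
y^0=x,\qquad z^\ell=W_\ell^\top y^{\ell-1}+\tau_\ell,\qquad y^\ell=g(z^\ell),\qquad f=z^{L+1}.
\end{equation}
Here $W_\ell\in\R^{m_{\ell-1}\times m_\ell}$, the activation $g$ is $\tanh$ or the ReLU, and the shape is pyramidal, $D=m_0\ge m_1\ge\dots\ge m_{L+1}$. Equal widths are allowed.

\subsection{Sample size and precision}

If all widths are proportional to $D$, the network has about $D^2$ parameters and each sample provides about $D$ numbers. One may therefore hope to identify it from about $D$ samples. Methods based on second derivatives are far from this, since a single finite difference Hessian takes about $D^2$ samples.

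The second difficulty is precision. Guarantees for parameter recovery in deep networks typically ask for errors that vanish as the network grows. A model obtained by training or distillation may instead be accurate to, say, one percent. An error of this size can erase a positive fraction of the neurons and imitate as many false ones.

\subsection{Scope of the paper: identification beyond the realizable regime}

Throughout, $x\sim\mathcal N(0,\Id_D)$. A \emph{black box} answers a query $x$ by a random vector $Y(x)$ whose law depends only on $x$, independently for different queries. It may depend on $f$ in any way, but it is fixed before the queries are drawn. We assume only that $\E\|Y(x)-f(x)\|^2\le\varepsilon D$ for a small constant $\varepsilon$. The goal is as follows.

\begin{dfn}
A network $\hat f$ \emph{identifies $f$ to accuracy $\delta$} if it has the same depth and the following holds. After adding at most $\delta D$ zero neurons to each hidden layer of either network, permuting the hidden neurons and, for $\tanh$, changing their signs, the widths agree and
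\[
\|\widehat W_\ell-W_\ell\|_F^2\le\delta D,\qquad \E\|\hat z^\ell(x)-z^\ell(x)\|^2\le\delta D\qquad(1\le\ell\le L+1).
\]
\end{dfn}

For the networks considered here $\|W_\ell\|_F^2$ is of order $D$, so $\delta$ is a relative error. The shifts are measured through the preactivations. This is necessary: a rank-one change of $W_\ell$ along $\E y^{\ell-1}$ can offset a large change of $\tau_\ell$.

\subsection{State of the art}

A generic $\tanh$ network is determined by its input-output map \cite{Fef,VB}, and also by a number of exact samples proportional to its number of parameters \cite{Son}. These results give no algorithm. At finite precision, uniform learning of arbitrary $\tanh$ networks can require exponentially many samples \cite{GT}.

For one hidden layer with $m$ neurons, constructive methods decompose derivative or moment tensors \cite{JSA,FKMR}. The algorithm of \cite{FKMR} recovers weights and shifts from $\mathcal O(Dm^2\log^2m)$ noiseless queries. The work closest to ours is that of Fiedler, Fornasier, Klock and Rauchensteiner \cite{FFKR}. They show that Hessians of a deep smooth network decompose along \emph{entangled weights}, and that these vectors determine a pyramidal network up to scalings and shifts. Under learnability and frame conditions they approximate the entangled weights from $\mathcal O(D^2m)$ samples, where $m$ is the total number of neurons. Their assignment to layers and their recovery of scalings and shifts are heuristic, and the ReLU is excluded. They formulate the aims pursued here: a sample size matching the size of the network, and robustness sufficient for compressing a larger model.

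Another line of work locates the kinks of ReLU networks \cite{RK,CJM,DG}, and has recently been adapted to smooth activations \cite{ADFM}. It relies on answers of high precision. End-to-end recovery from queries is known for input-convex polynomial networks \cite{TCDF}. Random networks of fixed depth can be learned to constant accuracy by polynomial regression \cite{DSV}, with a sample exponent that grows with the accuracy and without recovering weights. The agnostic query algorithm of \cite{DKKTZ} tolerates arbitrary errors, but its running time is exponential in the width. Most of these works allow a single output, which we do not. We know of no published polynomial-time guarantee for the weights of deep networks \eqref{eq:net} with either nearly linear sample size or a dimension-free error tolerance.

\subsection{Contributions of this paper}

Our main result, Theorem \ref{thm:det}, holds under deterministic assumptions. For the random weights used in the experiments of \cite{FFKR} it reads as follows.

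\begin{thm}\label{thm:random}
For all $B_0\ge1$ and $\delta>0$ there are constants $\varepsilon,C,D_0>0$ and an algorithm with the following property. Let $D\ge D_0$, and let $f$ be a pyramidal $\tanh$ or ReLU network with $L\le B_0$ and $m_{L+1}\ge D/B_0$. Let its shifts be fixed with $\sum_{\ell\le L}\|\tau_\ell\|_4^4\le B_0D$, and let the columns of all $W_\ell$ be independent and uniform on their unit spheres.

With probability at least $1-\delta$ over the weights, the following holds for every black box with $\E\|Y(x)-f(x)\|^2\le\varepsilon D$. The algorithm makes at most $CD\log D$ nonadaptive queries, uses at most $D^C$ arithmetic operations and, with probability at least $1-\delta$, returns a network that identifies $f$ to accuracy $\delta$.
\end{thm}

The algorithm is told the activation, but neither the depth nor the hidden widths. If $Y$ is an overparametrized network trained to imitate $f$, the theorem compresses $Y$ using $\mathcal O(D\log D)$ forward passes.

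\begin{rem}[Optimality]
No nonadaptive design with at most $D/2$ points suffices, even without errors. Let $O$ be the reflection in a subspace of dimension $\lfloor D/2\rfloor$ that contains the points. Then $W_1$ and $OW_1$ have the same law and produce the same samples. With high probability every column of one is nearly orthogonal to every column of the other.
\end{rem}

The result has limits. We obtain the constants by compactness and do not make them explicit, and the exponent of the running time depends on $\delta$. Recovery is approximate, as it must be in this error model. We make no claim of practical efficiency.

Several ingredients come from elsewhere. Entangled weights and their disentangling by pseudoinverses are taken from \cite{FFKR}. Stacked Jacobians were used for shallow models in \cite{DIS}. Guessing logarithmically many bits goes back to Goldreich and Levin \cite{GL}, and enumerating combinations of logarithmically many matrices appears in \cite{BH}. Our selection rule is modelled on the potential method of \cite{BSS}, and Lemma \ref{lem:gauss} is a form of the second order Poincar\'e inequality \cite{Cha}.

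\subsection{Organization of the paper}

Section \ref{sec:setting} defines the class of networks and states the main theorem. Section \ref{sec:pipeline} describes the algorithm. Sections \ref{sec:jac}--\ref{sec:completion} analyze its steps, Section \ref{sec:random} treats random networks, and Section \ref{sec:outlook} lists open problems.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. The letters $\xi,\xi'$ denote independent standard normal variables. To \emph{clip} a matrix at level $\Lambda$ is to replace each singular value $\sigma$ by $\min(\sigma,\Lambda)$. This does not increase the Frobenius distance to any matrix of norm at most $\Lambda$.

We use the Gaussian Poincar\'e inequality $\Var\phi\le\E\|\nabla\phi\|^2$. It implies that a $\Lambda$-Lipschitz map of $x$ has covariance at most $\Lambda^2\Id$. We also use Pisier's inequality \cite{Pis}: for an independent copy $x'$ of $x$ and $0\le\vartheta\le\pi/2$,
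\begin{equation}\label{eq:pisier}
\E|\phi(x\cos\vartheta+x'\sin\vartheta)-\phi(x)|^4\le3\vartheta^4\,\E\|\nabla\phi\|^4 .
\end{equation}
For $\vartheta=\pi/2$ it bounds $\E|\phi-\E\phi|^4$.

\section{Feedforward networks and mean entangled weights}\label{sec:setting}

Fix a small parameter $\eta>0$. For $\tanh$ put $\kappa=1$ and $\gamma=\sech^2$. For the ReLU put $\kappa=1/\eta$ and $\gamma=\mathbf 1_{(0,\infty)}$, and replace $g$ by $\kappa^{-1}\log(1+e^{\kappa t})$ in the analysis. When the depth and the spectral norms are bounded, this changes each $z^\ell(x)$ by $\mathcal O(\eta\sqrt D)$. All quantities below refer to the smooth network, for which $0\le g'\le1$ and $|g''|\le\kappa$. The algorithm itself builds networks with the original activation.

Let $G_\ell(x)=\diag(g'(z^\ell(x)))$. We call its entries \emph{gates}. For $0\le q<r\le L+1$ set
\[
A^{q,r}(x)=W_{q+1}G_{q+1}(x)W_{q+2}\cdots G_{r-1}(x)W_r .
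\]
Its entry $(i,j)$ is $\partial z^r_j/\partial y^q_i$. From now on \emph{neuron} means hidden neuron, and one index $j$ runs over the neurons of all layers.

The columns $v_j(x)=\nabla z_j(x)$ of $V_\ell=A^{0,\ell}$ are the entangled weights of \cite{FFKR}. Their counterparts on the output side are the columns $b_j(x)=\partial f/\partial y_j$ of $H_\ell=(A^{\ell,L+1})^\top$. The Jacobian of $f$ is $J=V_{L+1}^\top$. A bar denotes expectation over $x$, and we call $\bar v_j$ the \emph{mean entangled weight}. We also put
\[
t_j=\E z_j,\qquad s_j^2=\Var z_j,\qquad \bar g_j=\E g'(z_j),\qquad \gamma_j=g'(z_j)-\bar g_j,\qquad P_\ell=\E[x\,(y^\ell)^\top].
\]
Gaussian integration by parts gives $P_0=\Id_D$, $P_\ell=\E[V_\ell G_\ell]$, $\bar V_\ell=P_{\ell-1}W_\ell$ and $s_j\ge\|\bar v_j\|$.

For independent $x,x'$ let $a=a(x,x')$ be the largest absolute value among
\begin{itemize}
\item the entries of $A^{q,r}$ for $1\le q<r\le L$, where each factor $G_s$ may be evaluated at $x$ or at $x'$;
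\item the products $\ip{v_i(x)}{v_j(x')}$ for distinct neurons $i,j$.
\end{itemize}

\begin{dfn}
The class $\mathcal C(B,\eta)$ consists of the pyramidal networks \eqref{eq:net} that satisfy the following conditions.
\begin{itemize}
\item[\textbf{A1}] \emph{Conditioning.} We have $L\le B$, $m_{L+1}\ge D/B$ and $\sum_jt_j^4\le BD$. Moreover $\|W_\ell\|\le B$ and $\det(W_\ell^\top W_\ell)\ge B^{-D}$ for all $\ell$. For the ReLU, the columns of $W_1,\dots,W_L$ have unit norm.
\item[\textbf{A2}] \emph{Incoherence.} We have $\kappa^8\,\E a^2\le\eta$, and $|\Cov(z_i,z_j)|\le\eta$ for distinct neurons $i,j$.
\item[\textbf{A3}] \emph{Visibility.} All but $\eta D$ neurons satisfy $\|\bar b_j\|\ge1/B$.
\end{itemize}
\end{dfn}

The coherence has to be below a constant, but need not decrease with $D$. Small singular values are permitted, which matters for square random matrices. Networks with activated outputs, as in \cite{FFKR}, correspond to $W_{L+1}=\Id$.

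\begin{thm}\label{thm:det}
Let $B\ge1$ and $\delta>0$. For every sufficiently small $\eta>0$ there are a constant $C$ and an algorithm with the following property. Let $D\ge1/\eta$, let $f\in\mathcal C(B,\eta)$, and let $Y$ be a black box with $\E\|Y(x)-f(x)\|^2\le\eta^2D$. The algorithm makes at most $CD\log D$ nonadaptive queries and uses at most $D^C$ arithmetic operations. With probability at least $1-\delta$ it returns a network with spectral norms at most $B$ that identifies $f$ to accuracy $\delta$.
\end{thm}

\paragraph{Asymptotic conventions.}
From here on $B$ is fixed, $D\ge1/\eta$, and $C$ denotes constants depending only on $B$. We write $o(1)$ for a quantity bounded by a function of $\eta$ and $B$ alone that tends to $0$ with $\eta$. Such a bound is uniform in $D$, $f$ and $Y$. We put $o(D)=o(1)D$, and \emph{almost all} means all but $o(D)$. We write $M\approx M'$ if $\|M-M'\|_F^2=o(D)$, with an expectation over $x$ in the case of functions of $x$. In that case almost all columns agree up to $o(1)$.

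A threshold is said to tend to $0$, or to $\infty$, \emph{slowly} if it is chosen as follows. We first hold it fixed and prove that the error terms in question are $o(1)$. By a diagonal argument it can then vary with $\eta$ so slowly that they remain $o(1)$. All thresholds are therefore functions of $\eta$ and $B$ only.

A family of $\mathcal O(D)$ numbers is \emph{nondegenerate} if for every $\delta>0$ there is $c=c(\delta,B)>0$ such that at most $\delta D$ of them are below $c$, once $\eta$ is small in terms of $\delta$ and $B$. Almost all members of such a family exceed any prescribed $o(1)$ threshold. A tall matrix is nondegenerate if its singular values are.

By \textbf{A1} each $W_\ell$ is nondegenerate. By the min-max principle, nondegeneracy is preserved under products and under $\approx$. The column norms of a nondegenerate matrix are nondegenerate, because $n$ columns of norm below $c$ force at least $n/2$ singular values below $\sqrt2c$.

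\section{Reconstruction pipeline based on Jacobians}\label{sec:pipeline}

We name the four stages as in \cite{FFKR}, although each is carried out differently.

\subsection{Building the context}

Each Jacobian is estimated by a local linear regression.

\begin{alg}\label{alg:context}
Let $h=\sqrt\eta$. Draw $x$ and an independent standard Gaussian matrix $\Xi\in\R^{D\times4D}$. Query $x$ and the points $x_n=\sqrt{1-h^2}\,x+h\,\Xi e_n$ for $n\le4D$. Let $\Delta$ have the columns $Y(x_n)-Y(x)$. Return $x$ and the matrix $\hJ$ obtained by clipping $h^{-1}\Delta\Xi^\dagger$ at level $B^{B+1}$.
\end{alg}

Let $k=\lceil\eta^{-1}\log D\rceil$. A \emph{batch} consists of $\lceil\eta^{-2}\log D\rceil$ independent runs of Algorithm \ref{alg:context}. We use $\mathcal O(B)$ batches, all of which can be queried in advance.

Consider at most $4^kD^2$ statistics chosen independently of a batch. Each is either the distribution function of a scalar, or the mean of a scalar or matrix of size at most $D$ and norm at most $C$. With probability $1-o(1)$ all their empirical values are within $\eta^{1/4}$ of the population values. This follows from the Dvoretzky--Kiefer--Wolfowitz inequality, the matrix Hoeffding inequality \cite{Tro} and a union bound. We use this fact without further comment.

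\subsection{Weight recovery}

If we knew the gate of neuron $j$ at the sample points, we could correlate it with the Jacobians. As we shall see, the result is close to a multiple of $\bar b_j\bar v_j^\top$. Since $k$ points suffice, we can try all sign patterns in place of the unknown gate. The remaining steps remove the false candidates.

Let $\mathcal F_c$ be the set of laws of $c_0+\lambda\gamma(t+s\xi)$ with $c_0\in\R$, $|\lambda|,s\in[c,1/c]$ and $|t|\le1/c$.

\begin{alg}[with thresholds $c,\theta,K$]\label{alg:recover}\
\begin{enumerate}
\item Take $k$ estimates $\hJ_1,\dots,\hJ_k$. For each $p\in\{\pm1\}^k$ compute leading left and right singular vectors $b^p,u^p$ of $\sum_ip_i\hJ_i$. The \emph{signal} of $p$ is the random variable $X_p=(b^p)^\top\hJ u^p$, where $\hJ$ comes from a new run.
\item On a fresh batch, discard $p$ unless the empirical law of $X_p$ is within $\theta$ of $\mathcal F_c$ in the Wasserstein distance of order one.
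\item Start with $S=\emptyset$ and write $\Sigma=\sum_{p\in S}u^p(u^p)^\top$ and $\Phi=\Sigma(K\,\Id+\Sigma)^{-1}$. While $|S|<2BD$, add any remaining $p$ such that $(u^p)^\top\Phi u^p\le2K^{-1/2}$ and the empirical correlation of $X_p$ with each signal in $S$ has absolute value at most $1/2$. Stop if there is none.
\item For $p\in S$ let $\hat u_p$ be a leading right singular vector of the empirical covariance $\Cov(X_p,\hJ)$.
\end{enumerate}
\end{alg}

The condition involving $\Phi$ keeps the selected directions from crowding into a small subspace, where the error of the black box could be concentrated.

\subsection{Weight assignment}

The layers are built from the input upwards, starting with $\hat y^0=x$. A neuron is placed in layer $\ell$ if its signal can be predicted from one linear functional of $\hat y^{\ell-1}$. Write $M^+=(M^\top M+\zeta\,\Id)^{-1}M^\top$, where $\zeta\to0$ slowly, with a new choice at each use. Expectations involving only the layers already built are computed to accuracy $o(1)$ by polynomially many simulations. They require no queries.

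\begin{alg}[layer $\ell$, with new thresholds $c,\theta$]\label{alg:assign}
Let $\widehat P=\E[x(\hat y^{\ell-1})^\top]$. For each $p\in S$ put
\[
\omega_p=\widehat P^+\hat u_p/\|\widehat P^+\hat u_p\|,\qquad \widehat Z_p=\ip{\omega_p}{\hat y^{\ell-1}-\E\hat y^{\ell-1}} .
\]
On a fresh batch maximize the empirical value of $|\corr(X_p,\gamma(\rho\widehat Z_p+t))|$ over a grid of mesh $\eta^{1/4}$ in $\rho\in[c,B]$, $|t|\le1/c$. For the ReLU fix $\rho=1$. Undefined quotients count as zero. If the maximum is at least $1-\theta$, remove $p$ from $S$ and assign it to layer $\ell$, with the maximizer $(\rho_p,\hat t_p)$.
\end{alg}

\subsection{Network completion}

The scales and shifts are now known up to a sign for each neuron. For $\tanh$ this sign is a symmetry. For the ReLU it has to be determined.

\begin{alg}[layer $\ell$]\label{alg:complete}\
\begin{enumerate}
\item Form $\widehat W_\ell$ from the columns $\rho_p\omega_p$ of the assigned signals and clip it at level $B$.
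\item For the ReLU, let $q_p$ be the columns of $((\widehat P\widehat W_\ell)^+)^\top$. On a fresh batch estimate the two vectors $\E[\mathbf 1\{\pm(\widehat Z_p+\hat t_p)>0\}\hJ q_p]$. If the one with the minus sign is longer, negate $\hat t_p$ and column $p$ of $\widehat W_\ell$.
\item Truncate the $\hat t_p$ at a level $T\to\infty$ slowly. Set $\hat z^\ell=\widehat W_\ell^\top(\hat y^{\ell-1}-\E\hat y^{\ell-1})+\hat t$ and apply the activation to obtain $\hat y^\ell$.
\end{enumerate}
\end{alg}

Algorithms \ref{alg:assign} and \ref{alg:complete} are repeated, at most $B$ times, as long as $|S|\ge D/(2B)$. Let $\hat y$ be the last layer built and $\widehat P=\E[x\hat y^\top]$. Let $J^*$ and $Y^*$ be the averages of $\hJ$ and $Y(x)$ over a batch. The output weights $\widehat W$ are $\widehat P^+(J^*)^\top$ clipped at level $B$, and we return $\hat f=\widehat W^\top(\hat y-\E\hat y)+Y^*$.

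\section{The structure of the estimated Jacobians}\label{sec:jac}

The Jacobian is a product of all gate matrices. Nevertheless, each of its matrix coefficients is nearly an affine function of the gates.

\begin{prop}\label{prop:model}
Under the assumptions of Theorem \ref{thm:det} there are a set $\mathcal R$ of almost all neurons and a random matrix $R$, with $\|R\|\le C$ and $\E\|R\|_F^2=o(D)$, such that the following holds.
\begin{enumerate}
\item[(a)] The gates of any fixed number of distinct neurons in $\mathcal R$ have a joint law within $o(1)$ of the product of the laws of $\gamma(t_j+s_j\xi)$.
\item[(b)] Let $b,u$ be unit vectors and $\alpha_j=\ip b{\bar b_j}\ip u{\bar v_j}$. Then $\sum_j|\alpha_j|\le C$ and
\[
\Var\Big(b^\top(\hJ-R)u-\sum_{j\in\mathcal R}\alpha_j\gamma_j\Big)=o(1).
\]
\item[(c)] For almost all $j$ we have $\big\|\E[\gamma_j\hJ]-\Var(\gamma_j)\,\bar b_j\bar v_j^\top\big\|=o(1)$.
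\end{enumerate}
\end{prop}

Distinct $\gamma_j$ with $j\in\mathcal R$ have covariance $o(1)$ by (a). Hence for every $I\subset\mathcal R$,
\begin{equation}\label{eq:light}
\Var\Big(\sum_{j\in I}\alpha_j\gamma_j\Big)\le C\max_{j\in I}|\alpha_j|+o(1).
\end{equation}

The proof rests on the product rule. For a direction $e\in\R^D$,
\begin{equation}\label{eq:product}
\partial_eA^{q,r}=\sum_{q<s<r}A^{q,s}\diag\big(g''(z^s)\circ V_s^\top e\big)A^{s,r}.
\end{equation}
For $q=0$ this is the Hessian formula of \cite{FFKR}. All $A^{q,r}$ have norm at most $C$. Let $j$ be a neuron of layer $r$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:flat}
\text{the maps $x\mapsto A^{q,r}(x)e_j$ and $x\mapsto b_j(x)$ have derivatives of norm at most $C\kappa a$.}
\end{equation}
In particular $\E\|\nabla^2z_j\|^2\le C\eta$.

\subsection{Preliminaries: Gaussian behavior and factorization of means}

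\begin{lem}\label{lem:gauss}
Fix $n$, and let $Z_1,\dots,Z_n$ be smooth $C$-Lipschitz functions of $x$ with $\E\|\nabla^2Z_i\|^2\le C\eta$. Then the law of $(Z_i-\E Z_i)_{i\le n}$ is within $o(1)$, in the bounded Lipschitz metric, of the Gaussian law with the same covariance.
\end{lem}

\begin{proof}
It suffices to treat a centered linear combination $Z$ with bounded coefficients. The Gaussian covariance identity gives $\E[Z\phi(Z)]=\E[\phi'(Z)\Theta]$, where
\[
\Theta=\int_0^1\big\langle\nabla Z(x),\nabla Z(\varrho x+\sqrt{1-\varrho^2}x')\big\rangle\,d\varrho .
\]
Thus $\E\Theta=\sigma^2:=\Var Z$. The Poincar\'e inequality in $(x,x')$ gives $\Var\Theta\le C\eta$. So $\chi(s)=\E e^{isZ}$ satisfies $|\chi'(s)+s\sigma^2\chi(s)|\le C|s|\sqrt\eta$. Integrating, $|\chi(s)-e^{-\sigma^2s^2/2}|\le Cs^2\sqrt\eta$.
\end{proof}

Centered fourth moments are bounded by \eqref{eq:pisier}, so the approximation extends to test functions of quadratic growth.

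\begin{lem}\label{lem:mean}
Assume \textbf{A1} and \textbf{A2}. For $0\le q<r\le L$ we have
\[
\bar A^{q,r+1}\approx\bar A^{q,r}\bar G_rW_{r+1},\qquad P_r\approx\bar V_r\bar G_r,\qquad \bar H_{r-1}\approx\bar H_r\bar G_rW_r^\top,
\]
with squared Frobenius errors at most $C\kappa^2D\,\E a^2$. The matrices $P_\ell$, $\bar V_\ell$ and the families $\|\bar v_j\|$, $s_j$, $\bar g_j$ are nondegenerate.
\end{lem}

\begin{proof}
By \eqref{eq:flat} and the Poincar\'e inequality, the random vectors $A^{q,r}e_j$ and $b_j$ have covariance matrices of norm at most $C\kappa^2\E a^2$. Their covariances with $g'(z_j)\in[0,1]$ therefore have squared length at most $C\kappa^2\E a^2$. Summing over $j$ bounds the errors in $\E[A^{q,r}G_r]\approx\bar A^{q,r}\bar G_r$ and $\E[H_rG_r]\approx\bar H_r\bar G_r$. The three relations follow.

Suppose that $P_{\ell-1}$ is nondegenerate, as $P_0$ is. Then so are $\bar V_\ell=P_{\ell-1}W_\ell$, its column norms, and the $s_j$ of layer $\ell$. At most $Bc^4D$ neurons have $|t_j|>1/c$. If $s_j\ge c$ and $|t_j|\le1/c$, Lemma \ref{lem:gauss} gives $\bar g_j=\E\gamma(t_j+s_j\xi)+o(1)$, and the main term is bounded below in terms of $c$ and $B$. Hence $\bar G_\ell$ is nondegenerate, and so is $P_\ell\approx\bar V_\ell\bar G_\ell$.
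\end{proof}

Define $\mathcal R$ as the set of neurons with $s_j\ge c$ and $|t_j|\le1/c$, where $c\to0$ slowly. It contains almost all neurons. By Lemma \ref{lem:gauss} and \textbf{A2}, any fixed number of its preactivations are asymptotically independent Gaussians. Consequently
\begin{equation}\label{eq:anti}
\mathbb P(|z_j|\le\eta^{1/4})=o(1)\qquad(j\in\mathcal R).
\end{equation}
Outside this event $g'(z_j)=\gamma(z_j)+o(1)$. This proves Proposition \ref{prop:model}(a).

\begin{lem}\label{lem:regression}
We have $\E\|\hJ-J(x)\|_F^2=o(D)$.
\end{lem}

\begin{proof}
Let $d_j=z_j(x_1)-z_j(x)$ and $\epsilon_j=g(z_j(x_1))-g(z_j(x))-g'(z_j(x))d_j$. Substituting layer by layer gives
\[
f(x_1)-f(x)=J(x)(x_1-x)+\sum_j\epsilon_jb_j(x).
\]
We have $|\epsilon_j|\le|d_j|\,O_j$, where $O_j\in[0,1]$ is the oscillation of $g'$ between $z_j(x)$ and $z_j(x_1)$. By \eqref{eq:pisier}, $\E d_j^4\le Ch^4$. For $j\in\mathcal R$ this and \eqref{eq:anti} give $\E O_j^4=o(1)$. By the Cauchy--Schwarz inequality, $\sum_j\E\epsilon_j^2=o(1)h^2D$.

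Next, $\E\|x_1-x-h\Xi e_1\|^2\le h^4D$. Both $x$ and $x_1$ are standard Gaussian, so the black box contributes a mean-square error of at most $C\eta^2D=Ch^4D$. Summing over the $4D$ columns,
\[
\E\|\Delta-hJ(x)\Xi\|_F^2=o(1)h^2D^2 .
\]
The least singular value of $\Xi$ is at least $\sqrt D/2$ with probability at least $1-e^{-D/8}$. On this event we multiply by $h^{-1}\Xi^\dagger$ and obtain the claim, since clipping does not increase the error. On its complement the squared error after clipping is at most $CD$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:model}}

\begin{proof}[Proof of (b)]
Let $\beta_j(x)=\ip b{b_j(x)}$ and $\nu_j(x)=\ip u{v_j(x)}$. Then $\|\beta\|,\|\nu\|\le C$ and $\alpha=\bar\beta\circ\bar\nu$, so $\|\alpha\|_1\le C$. Put $A_{ij}=\partial z_j/\partial y_i$ if $i$ lies in an earlier layer than $j$, and $A_{ij}=0$ otherwise. By \eqref{eq:product},
\[
\nabla\nu_j=\sum_ig''(z_i)A_{ij}\nu_iv_i,\qquad
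\nabla\beta_j=\sum_ig''(z_i)A_{ji}\beta_iv_i,\qquad
\nabla(b^\top Ju)=\sum_jg''(z_j)\beta_j\nu_jv_j .
\]
Hence $\|\nabla\nu_j\|^2\le C\kappa^2\sum_iA_{ij}^2\nu_i^2$. Each of these numbers is at most $C\kappa^2a^2$, and their sum over $j$ is at most $C\kappa^2$. By \eqref{eq:pisier},
\[
\E\|\nu-\bar\nu\|_\infty^4\le\sum_j\E|\nu_j-\bar\nu_j|^4\le C\sum_j\E\|\nabla\nu_j\|^4\le C\kappa^4\E a^2 .
\]
The same holds for $\beta$. The gradient of $b^\top Ju-\sum_j\alpha_j\gamma_j$ is $\sum_jg''(z_j)(\beta_j\nu_j-\alpha_j)v_j$. Therefore
\[
\Var\Big(b^\top Ju-\sum_j\alpha_j\gamma_j\Big)
\le C\kappa^2\,\E\big(\|\beta-\bar\beta\|_\infty^2+\|\nu-\bar\nu\|_\infty^2\big)
\le C(\kappa^8\E a^2)^{1/2}\le C\sqrt\eta .
\]
Set $R=\hJ-J+\sum_{j\notin\mathcal R}\gamma_j\bar b_j\bar v_j^\top$. The last sum has norm at most $C$ and rank $o(D)$. Lemma \ref{lem:regression} now gives the bounds on $R$, and (b) follows.
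\end{proof}

\begin{proof}[Proof of (c)]
Let $j\in\mathcal R$ and take the covariance of the expansion in (b) with $\gamma_j$. By (a), uniformly in $b$ and $u$,
\[
b^\top\E[\gamma_j(\hJ-R)]\,u=\alpha_j\Var\gamma_j+o(1).
\]
It remains to bound $\E[\gamma_jR]$. For $\tanh$ let $\phi=\gamma$ and $\Lambda=1$. For the ReLU let $\phi$ be the ramp of slope $\Lambda$ that agrees with $\gamma$ outside $[0,1/\Lambda]$, where $\Lambda\to\infty$ slowly. Put $\chi_j=\phi(z_j)-\E\phi(z_j)$. Then $\E(\gamma_j-\chi_j)^2=o(1)$ for almost all $j$, and for these $\|\E[(\gamma_j-\chi_j)R]\|=o(1)$.

The vector $\chi$ has covariance at most $C\Lambda^2\Id$. Bessel's inequality, applied to each entry of $R$, gives
\[
\sum_j\|\E[\chi_jR]\|_F^2\le C\Lambda^2\,\E\|R\|_F^2=o(D).
\]
So almost all terms of this sum are $o(1)$.
\end{proof}

\section{Guarantees about entangled weight recovery}\label{sec:recovery}

\begin{prop}\label{prop:recovery}
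The thresholds of Algorithm \ref{alg:recover} can be chosen so that the following holds with probability $1-o(1)$. There is a one-to-one correspondence $p\leftrightarrow j$ between almost all $p\in S$ and almost all neurons such that
\[
|\corr(X_p,\gamma_j)|=1-o(1),\qquad \hat u_p=\pm\bar v_j/\|\bar v_j\|+o(1),\qquad \Var X_p\ge\eta^{1/10}.
\]
\end{prop}

Let $N=\E[R^\top R]$, so that $\|N\|\le C$, $\tr N=o(D)$ and $\E(b^\top Ru)^2\le u^\top Nu$. The algorithm does not know $N$. We show first that the test in step 2 is reliable in directions where $N$ is small, and then that step 3 selects almost only such directions.

\subsection{The law of a gate is indecomposable}

\begin{lem}\label{lem:single}
Fix $c>0$. Let $b,u$ be unit vectors with $u^\top Nu=o(1)$, and suppose that the law of $X=b^\top\hJ u$ is within $o(1)$ of $\mathcal F_c$. Then $\Var(X-\alpha_j\gamma_j)=o(1)$ for some $j\in\mathcal R$.\end{lem}

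\begin{proof}
It suffices to show that every sequence of such examples with $\eta\to0$ has a subsequence along which the conclusion holds. By Proposition \ref{prop:model}(b), $X-\E X=\sum_{j\in\mathcal R}\alpha_j\gamma_j+o(1)$ in $L^2$. Order the terms by decreasing $|\alpha_j|$. By \eqref{eq:light}, the sum of the terms after the $n$th has variance at most $C/n+o(1)$.

Pass to a subsequence along which each coefficient and the law of each term converge. By Proposition \ref{prop:model}(a), the limit law of $X-\E X$ is that of a uniformly convergent sum of independent variables. Each of them is either constant or an affine image of some $\gamma(t+s\xi)$ with $s>0$. The limit law also belongs to $\mathcal F_c$. We claim that exactly one summand is nonconstant, which proves the lemma.

For the ReLU, a law in $\mathcal F_c$ is supported on two points. Two nonconstant independent summands would give at least three.

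For $\tanh$, consider the variable $\sech^2(t+s\xi)$ as $\epsilon\to0$. It is within $\epsilon$ of $1$ with probability of exact order $\sqrt\epsilon$, and within $\epsilon$ of $0$ with probability $\mathcal O(\epsilon)$. A sum of bounded independent variables is within $\epsilon$ of an end of its support only if every summand is within $\epsilon$ of the corresponding end of its own. With two nonconstant summands, both ends would have neighborhoods of mass $\mathcal O(\epsilon)$. This is impossible for a law in $\mathcal F_c$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:recovery}}

Fix a small $c>0$. Call a neuron \emph{strong} if $\|\bar v_j\|\ge c$, $\|\bar b_j\|\|\bar v_j\|\ge c$ and $|t_j|\le1/c$. By Lemma \ref{lem:mean}, \textbf{A1} and \textbf{A3}, the proportion of other neurons is arbitrarily small if $c$ is small. For strong neurons $\Var\gamma_j$ is bounded below. Until the last paragraph, all bounds may depend on $c$.

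\emph{The list contains almost all strong neurons.}
For the analysis only, attach to each of the first $k$ runs an independent random sign $p_i$ whose conditional mean is the value of $\gamma_j$ in that run. The matrices $p_i\hJ_i$ are independent, have norm at most $C$, and have mean $\E[\gamma_j\hJ]$. By the matrix Hoeffding inequality their average is within $\eta^{1/4}$ of this mean, except with probability $2D\exp(-k\sqrt\eta/C)$. A union bound over all neurons costs $o(1)$.

The algorithm tries every sign pattern. By Proposition \ref{prop:model}(c), for almost all strong $j$ it therefore finds a pattern $p(j)$ whose singular vectors are within $o(1)$ of $\pm\bar b_j/\|\bar b_j\|$ and $\pm\bar v_j/\|\bar v_j\|$.

\emph{These patterns pass the test.}
Since $\|\hJ\|\le C$, we may replace the singular vectors by the two exact unit vectors at a cost of $o(1)$. For the exact vectors $|\alpha_j|=\|\bar b_j\|\|\bar v_j\|$, and \textbf{A2} gives $\alpha_i=o(1)$ for $i\ne j$. Moreover $\sum_j\bar v_j^\top N\bar v_j\le C\tr N=o(D)$. By Proposition \ref{prop:model}(b) and \eqref{eq:light}, almost all strong $j$ satisfy
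\begin{equation}\label{eq:signal}
\Var\big(X_{p(j)}\pm\|\bar b_j\|\|\bar v_j\|\gamma_j\big)=o(1)
\end{equation}
for one choice of sign. They pass step 2 if $\theta\to0$ slowly.

\emph{Almost all selected signals belong to single neurons.}
Let $\psi(t)=t-K\log(1+t/K)$. Adding a unit vector $u$ in step 3 increases $\tr\psi(\Sigma)$ by $1-K\log(1+w)$, where $w=u^\top(K\,\Id+\Sigma)^{-1}u\le1/K$. This increase is at most
\[
1-Kw+\tfrac12Kw^2\le u^\top\Phi u+\frac1{2K}\le3K^{-1/2}.
\]
Since $t\le3K+2\psi(t)$ for all $t\ge0$, the final set satisfies
\[
\sum_{p\in S}(u^p)^\top Nu^p=\tr(N\Sigma)\le3K\tr N+2\|N\|\tr\psi(\Sigma)\le3K\tr N+CK^{-1/2}D .
\]
The right side is $o(D)$ if $K\to\infty$ slowly. By Lemma \ref{lem:single}, almost every $p\in S$ has a neuron $j$ with $\Var(X_p-\alpha_j\gamma_j)=o(1)$. Call these $p$ \emph{clean}.

Signals that pass step 2 have variance bounded below. The condition on correlations in step 3 thus forces distinct clean signals to have distinct neurons. Hence $|S|\le BD+o(D)$, and step 3 stops because no pattern can be added.

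\emph{Almost all strong neurons are selected.}
At the end $\tr\Phi\le2BD/K$, so $\sum_j\bar v_j^\top\Phi\bar v_j\le CD/K$. Thus all but $\mathcal O(D/\sqrt K)$ strong neurons satisfy $\bar v_j^\top\Phi\bar v_j\le K^{-1/2}\|\bar v_j\|^2$. Since $\|\Phi\|\le1$ and $K$ grows slowly, $p(j)$ meets the condition involving $\Phi$ for almost all strong $j$.

For such $j$ there must be some $p\in S$, possibly $p(j)$ itself, with $|\corr(X_p,X_{p(j)})|\ge1/2-o(1)$. If $p$ is clean, its neuron is $j$, by \eqref{eq:signal} and Proposition \ref{prop:model}(a). The signals $X_{p(j)}$ have pairwise correlations $o(1)$. By Bessel's inequality each of the $o(D)$ other elements of $S$ accounts for at most four neurons.

\emph{The directions.}
For a clean $p$ with neuron $j$ we have $\Cov(X_p,\hJ)=\alpha_j\E[\gamma_j\hJ]+o(1)$ in spectral norm, and $|\alpha_j|$ is bounded below. Proposition \ref{prop:model}(c) gives the claim on $\hat u_p$ for almost all strong $j$.

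Finally let $c\to0$ slowly. Then almost all neurons are strong, and the lower bound on the variances can be kept above $\eta^{1/10}$. \qed

\section{Guarantees about weight assignment and network completion}\label{sec:completion}

Networks are now compared after padding with $o(D)$ zero neurons and applying the permitted symmetries.

\begin{prop}\label{prop:layer}
Let $1\le\ell\le L$, and assume the conclusion of Proposition \ref{prop:recovery}. Suppose that $\hat y^{\ell-1}\approx y^{\ell-1}$ is computed by a network with spectral norms at most $B$. Suppose also that the current set $S$ corresponds, up to $o(D)$ exceptions, to the neurons of layers $\ell,\dots,L$. Then with probability $1-o(1)$ Algorithms \ref{alg:assign} and \ref{alg:complete} yield $\widehat W_\ell\approx W_\ell$ and $\hat z^\ell\approx z^\ell$. They leave a set $S$ that corresponds, up to $o(D)$ exceptions, to the layers above $\ell$.
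\end{prop}

For a neuron $j$ of layer $r\ge\ell$ let $\bar a_j=\bar A^{\ell-1,r}e_j$ and $Z_j=\ip{\bar a_j}{y^{\ell-1}-\E y^{\ell-1}}$. If $r=\ell$, then $\bar a_j$ is the column $w_j$ of $W_\ell$ and $Z_j=z_j-t_j$. In general, Lemma \ref{lem:mean} gives
\begin{equation}\label{eq:disentangle}
\bar V_r\approx P_{\ell-1}\bar A^{\ell-1,r}.
\end{equation}
Since $\Var Z_j\ge\|P_{\ell-1}\bar a_j\|^2$, the families $\Var Z_j$ and $\|\bar a_j\|$ are nondegenerate.

\subsection{Deeper neurons are not affine in an earlier layer}

\begin{lem}\label{lem:gap}
For neurons $j$ of the layers above $\ell$, the family $1-|\corr(z_j,Z_j)|$ is nondegenerate. Lemma \ref{lem:gauss} applies to each pair $(z_j,Z_j)$.
\end{lem}

\begin{proof}
The Hessian of $Z_j$ is $\sum_i(\partial Z_j/\partial y_i)g''(z_i)v_iv_i^\top$, summed over the neurons of the layers below $\ell$. Each $\partial Z_j/\partial y_i$ is the expectation over $x'$ of an entry in the definition of $a$. The gates below layer $\ell$ are taken at $x$ and the others at $x'$. Thus $\E\|\nabla^2Z_j\|^2\le C\eta$, which proves the second claim.

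Let $j$ lie in layer $r>\ell$ and put $q=r-1\ge\ell$. We construct test functions that detect the nonlinearity of layer $q$ and nearly annihilate layer $\ell-1$. For a neuron $i$ of layer $q$ let $u_i=\bar v_i/\|\bar v_i\|$. Let $\phi_i$ be the function
\[
\xi\mapsto\E_{\xi'}\,g\Big(t_i+\|\bar v_i\|\xi+\sqrt{s_i^2-\|\bar v_i\|^2}\,\xi'\Big)
\]
minus its projection in $L^2(\xi)$ onto the affine functions. Put $\Psi_i=\phi_i(\ip{u_i}x)$, and $\Psi_i=0$ if $\bar v_i=0$. Since $|\phi_i'|\le\|\bar v_i\|$, the centered vector $\Psi$ is $C$-Lipschitz.

Let $c_i=\E[\Psi_iy_i]$. By Lemma \ref{lem:gauss}, $c_i=\E\phi_i(\xi)^2+o(1)$ for almost all $i$. No Gaussian smoothing of $\tanh$ or of the ReLU is affine. By compactness, $\E\phi_i(\xi)^2$ is therefore bounded below when $\|\bar v_i\|\ge c$ and $|t_i|\le1/c$. Hence the $c_i$ are nondegenerate.

The Hermite expansion of $\phi_i$ starts in degree two. So $\phi_i(\xi)=\xi\tilde\phi_i(\xi)-\tilde\phi_i'(\xi)$ with $\E\tilde\phi_i=0$ and $\E\tilde\phi_i^2\le\E\phi_i^2\le\|\bar v_i\|^2$. For smooth Lipschitz $F$, integration by parts along $u_i$ and the Poincar\'e inequality give
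\[
|\E[\Psi_iF]|^2=\big|\E[\tilde\phi_i(\ip{u_i}x)\,\partial_{u_i}F]\big|^2\le\Var(\partial_{\bar v_i}F)\le\E\|\nabla^2F\,\bar v_i\|^2 .
\]
Take $F=\ip e{y^{\ell-1}}$ with a unit vector $e$, or $F=\ip e{y^q}$ with a unit vector satisfying $e_i=0$. In both cases $F$ does not depend on neuron $i$, so
\[
\nabla^2F\,\bar v_i=\sum_{n\ne i}\frac{\partial F}{\partial y_n}g''(z_n)\ip{v_n(x)}{\bar v_i}v_n(x).
\]
This vector has norm at most $C\kappa\,\E_{x'}a$. Therefore $|\E[\Psi_iF]|^2\le C\eta$, and summing over $i$ gives
\[
\E[\Psi(y^{\ell-1})^\top]\approx0,\qquad \E[\Psi(y^q)^\top]\approx\diag(c_i).
\]
Multiply on the right by $\bar A^{\ell-1,r}$ and by $W_r$, respectively. For almost all $j$ we obtain $\|\E[\Psi Z_j]\|=o(1)$ and $\E[\Psi z_j]=\diag(c_i)w_j+o(1)$.

Let $\lambda_j=\Cov(z_j,Z_j)/\Var Z_j$. Since $\Var Z_j$ is nondegenerate, $\lambda_j\E[\Psi Z_j]=o(1)$ for almost all $j$. As $\Psi$ has covariance at most $C\,\Id$,
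\[
C\sqrt{\Var(z_j-\lambda_jZ_j)}\ge\|\E[\Psi(z_j-\lambda_jZ_j)]\|\ge\|\diag(c_i)w_j\|-o(1).
\]
The vectors on the right are the columns of the nondegenerate matrix $\diag(c_i)W_r$. Finally, $\Var(z_j-\lambda_jZ_j)=s_j^2(1-\corr(z_j,Z_j)^2)$ and $s_j\le C$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:layer}}

\emph{Disentangling.}
Write $P=P_{\ell-1}$. By Bessel's inequality, $\|\widehat P-P\|_F^2\le\E\|\hat y^{\ell-1}-y^{\ell-1}\|^2=o(D)$. For fixed $\zeta$ the map $M\mapsto M^+$ is Lipschitz in Frobenius norm on sets of bounded spectral norm. Since $P$ is nondegenerate, $P^+P\approx\Id$ whenever $\zeta=o(1)$. With $\zeta\to0$ slowly, \eqref{eq:disentangle} therefore gives $\widehat P^+\bar V_r\approx\bar A^{\ell-1,r}$ for $r\ge\ell$.

By Proposition \ref{prop:recovery}, almost all corresponding pairs $p\leftrightarrow j$ satisfy $\omega_p=\pm\bar a_j/\|\bar a_j\|+o(1)$. The vector $\hat y^{\ell-1}$ has covariance at most $C\,\Id$, and
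\[
\sum_j\Var\ip{\bar a_j}{\hat y^{\ell-1}-y^{\ell-1}}\le C\,\E\|\hat y^{\ell-1}-y^{\ell-1}\|^2=o(D).
\]
Hence $\widehat Z_p=\pm Z_j/\|\bar a_j\|+o(1)$ in $L^2$ for almost all pairs.

\emph{Assignment.}
Let the threshold $c$ of Algorithm \ref{alg:assign} tend to $0$ slowly. We use Lemmas \ref{lem:gauss} and \ref{lem:gap} and the nondegeneracy of the variances. For almost all pairs, uniformly on the grid, the empirical correlation is within $o(1)$ in absolute value of
\[
\corr\big(\gamma(z_j^*),\ \gamma(\pm\rho Z_j^*/\|\bar a_j\|+t)\big).
\]
Here $(z_j^*,Z_j^*)$ is Gaussian with the mean and covariance of $(z_j,Z_j)$.

If $j$ lies in layer $\ell$, this correlation equals $1$ at $(\rho,t)=(\|w_j\|,\pm t_j)$. For almost all $j$ that point is in the range of the grid, so $p$ is assigned when $\theta\to0$ slowly.

If $j$ lies in a later layer, we use Gebelein's inequality \cite{Geb}. It states that functions of two jointly Gaussian variables are at most as correlated, in absolute value, as the variables themselves. By Lemma \ref{lem:gap}, almost all such $p$ are rejected.

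\emph{Scales and shifts.}
Suppose that $\gamma(\lambda z+\lambda')$, with $\lambda\ne0$, is an affine function of $\gamma(z)$ for almost every $z\in\R$. For the ReLU this forces $\lambda'=0$. For $\tanh$, comparing the limits at infinity, the maxima and the decay rates gives $\lambda'=0$ and $|\lambda|=1$. On compact ranges of the parameters, an absolute correlation $1-o(1)$ is thus possible only within $o(1)$ of the true parameters. Almost all neurons of layer $\ell$ therefore satisfy
\begin{equation}\label{eq:signs}
(\rho_p\omega_p,\hat t_p)=\sigma_j(w_j,t_j)+o(1),\qquad \sigma_j\in\{\pm1\}.
\end{equation}
All columns have norm at most $B$, so $\widehat W_\ell\approx W_\ell\diag(\sigma_j)$. For $\tanh$ we absorb the signs into the symmetry of the network.

\emph{Signs for the ReLU.}
We have $\widehat P\widehat W_\ell\approx\bar V_\ell\diag(\sigma_j)$, and this matrix is nondegenerate. The matrix $Q$ with columns $q_p$ therefore satisfies $\bar V_\ell^\top Q\approx\diag(\sigma_j)$. Its norm is at most $\zeta^{-1/2}$, which grows slowly.

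Lemmas \ref{lem:mean} and \ref{lem:regression} give $\E\hJ\approx\bar H_\ell\bar G_\ell\bar V_\ell^\top$. Moreover $\Var\gamma_j=\bar g_j(1-\bar g_j)+o(1)$ for $j\in\mathcal R$. With Proposition \ref{prop:model}(c) we get, for almost all pairs,
\[
\E[\hJ q_p]=\sigma_j\bar g_j\bar b_j+o(1),\qquad \E[\gamma_j\hJ q_p]=\sigma_j\bar g_j(1-\bar g_j)\bar b_j+o(1).
\]
Since $\mathbf 1\{z_j>0\}=\bar g_j+\gamma_j+o(1)$ in $L^2$, it follows that
\[
\E[\mathbf 1\{z_j>0\}\hJ q_p]=\sigma_j\bar g_j\bar b_j+o(1),\qquad \E[\mathbf 1\{z_j<0\}\hJ q_p]=o(1).
\]
The family $\bar g_j\|\bar b_j\|$ is nondegenerate, and $\widehat Z_p+\hat t_p=\sigma_jz_j+o(1)$ in $L^2$. So step 2 of Algorithm \ref{alg:complete} corrects almost all signs.

\emph{The new layer.}
We now have $\widehat W_\ell\approx W_\ell$. After truncation at level $T$, the exceptional neurons contribute $o(D)T^2$ to $\|\hat t-t\|^2$, in addition to the squares of their true means. Those squares, and the squares of the means exceeding $T$, sum to $o(D)$ because $\sum_jt_j^4\le BD$. Together with \eqref{eq:signs} this gives $\hat t\approx t$. The vector $y^{\ell-1}$ has covariance at most $C\,\Id$, so
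\begin{equation}\label{eq:propagate}
\E\|\hat z^\ell-z^\ell\|^2\le C\big(\|\widehat W_\ell-W_\ell\|_F^2+\E\|\hat y^{\ell-1}-y^{\ell-1}\|^2+\|\hat t-t\|^2\big)=o(D).
\end{equation}
\qed

\subsection{Proof of Theorem \ref{thm:det}}

The activations are $1$-Lipschitz, and smoothing changes them by at most $\eta$. So $\hat z^\ell\approx z^\ell$ implies $\hat y^\ell\approx y^\ell$, and Proposition \ref{prop:layer} can be applied for $\ell=1,\dots,L$ in turn. Before each of these rounds $|S|\ge D/B-o(D)$, and after the last one $|S|=o(D)$. The algorithm therefore builds exactly $L$ hidden layers.

By Lemma \ref{lem:regression} and Markov's inequality, with probability $1-o(1)$ we have $(J^*)^\top\approx\bar V_{L+1}=P_LW_{L+1}$. Likewise $Y^*\approx\E f$. Disentangling as before gives $\widehat W\approx W_{L+1}$, and the estimate \eqref{eq:propagate} gives $\hat f\approx f$.

All normalized errors and the failure probability are $o(1)$, hence at most $\delta$ for small $\eta$. Once $\eta$ is fixed, the thresholds are constants and there are $\mathcal O(\eta^{-2}D\log D)$ queries. The distance to $\mathcal F_c$ and all singular vectors are needed only to constant accuracy. The number of operations is at most $4^k$ times a polynomial in $D$, and $4^k=D^{\mathcal O(1/\eta)}$. \qed

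\section{Random networks}\label{sec:random}

Theorem \ref{thm:random} follows from Theorem \ref{thm:det} with $\varepsilon=\eta^2$ and the next result.

\begin{prop}
Given $B_0$ and $\delta$, there is $B$ such that for all sufficiently small $\eta$ and all $D\ge D_0(\eta)$ the network of Theorem \ref{thm:random} lies in $\mathcal C(B,\eta)$ with probability at least $1-\delta$.
\end{prop}

\begin{proof}
Here constants depend on $B_0$ and $\delta$. Write $W_\ell=\Gamma_\ell\Lambda_\ell$, where $\Gamma_\ell$ has independent $\mathcal N(0,1/m_{\ell-1})$ entries and the diagonal matrix $\Lambda_\ell$ normalizes the columns. With probability tending to one as $D\to\infty$, we have $\|\Lambda_\ell-\Id\|\le1/10$ and $\|\Gamma_\ell\|,\|W_\ell\|\le3$ for all $\ell$. When estimating a layer, we condition on the earlier ones and assume these bounds for them.

\emph{Conditioning.}
The determinant of $W_\ell^\top W_\ell$ is the product of the squared distances from each column to the span of the previous ones. With $n=m_{\ell-1}$, the $i$th factor is at most $1$ and is the ratio of two chi-squared variables with $n-i+1$ and $n$ degrees of freedom. Its logarithm has mean at least $\log\frac{n-i+1}n-C$. Hence $-\log\det(W_\ell^\top W_\ell)$ is nonnegative with mean at most $CD$.

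Also $t_j=\tau_j+\ip{w_j}{\E y^{\ell-1}}$ with $\|\E y^{\ell-1}\|\le C\sqrt D$, so $\sum_jt_j^4$ has mean at most $CD$. Markov's inequality gives \textbf{A1}.

\emph{Incoherence.}
Each quantity in the definition of $a$, and each $\Cov(z_i,z_j)$, involves two distinct neurons $i,j$. We may assume that $j$ does not lie in an earlier layer than $i$. The quantity then has the form $\ip{w_j}e$, where $e$ is independent of $w_j$ and $\|e\|\le C$. It is sub-Gaussian with variance proxy $C/D$.

There are $\mathcal O(D^2)$ such quantities. A union bound and Markov's inequality give $\E a^2\le C\log D/D$ and $\max|\Cov(z_i,z_j)|^2\le C\log D/D$, except with probability $\delta/4$. This is \textbf{A2} for large $D$.

\emph{Visibility.}
Fix $\ell\le L$ and put $M=W_{L+1}^\top\bar G_LW_L^\top\cdots W_{\ell+2}^\top\bar G_{\ell+1}\Lambda_{\ell+1}$, with $M=\Lambda_{L+1}$ if $\ell=L$. Lemma \ref{lem:mean} does not use \textbf{A3}, and it gives
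\[
\|\bar H_\ell-M\Gamma_{\ell+1}^\top\|_F^2\le C\kappa^2\log D .
\]
It also shows that $M^\top$ is nondegenerate. Thus $\|M\|\le C$ and $\|M\|_F^2\ge c_1D$, with $c_1>0$ independent of small $\eta$.

The matrix $M$ depends on $\Gamma_{\ell+1}$ only through its diagonal factors. Round their entries to a sufficiently fine grid of constant mesh. Given the later weights, this produces one of at most $e^{CD}$ fixed matrices $M'$ with $\|M'\|\le C$ and $\|M'\|_F^2\ge c_1D/2$.

For each $M'$, the columns of $M'\Gamma_{\ell+1}^\top$ are independent. By Gaussian concentration each is shorter than a constant $c_2>0$ with probability at most $e^{-D/C}$, and $c_2$ does not depend on the mesh. The probability that some $M'$ has $n_0$ short columns is at most $e^{CD}D^{n_0}e^{-n_0D/C}$. This tends to zero for a large constant $n_0$.

Choose the mesh so that $3\|M-M'\|\le c_2/2$. Then all but $n_0+C\kappa^2\log D$ columns of $\bar H_\ell$ have norm at least $c_2/4$. After enlarging $B$, this gives \textbf{A3} for large $D$.
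\end{proof}

\section{Conclusion and outlook}\label{sec:outlook}

For incoherent pyramidal networks with proportionally many outputs, logarithmically many inaccurate Jacobians determine approximately the entangled weights, their layers, the scales and the shifts. All of these can be computed in polynomial time. The sample size is nearly linear in the width, and the admissible error does not shrink as the network grows. Several questions remain open.
\begin{itemize}
\item Our constants are not explicit. It would be valuable to have an exponent independent of $\delta$, and a parameter error proportional to the error of the black box.
\item The factor $\log D$ comes from isolating individual neurons. We do not know whether an efficient algorithm can avoid it.
\item With a single output the Jacobian is a vector, and the rank-one structure used here disappears. Hessians may take its place, with about $D^2$ samples.
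\item Our samples form clusters, so that one guessed sign serves $4D$ of them. The method does not apply to independent samples.
\end{itemize}

\end{document}
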